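# On the Optimal Rate of Residual Convergence for Elliptic M-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the M-functions given by monotone, uniformly elliptic difference schemes with a fixed stencil on the unit cube and mesh size $1/n$. Neither convexity nor smoothness is assumed. In the plane, we give an iteration that reduces the Euclidean norm of the residual by a factor independent of $n$, using one function evaluation and a bounded number of fast Poisson solves per step. In any dimension $d\ge2$, we consider the relative maximum-norm residual bounds that a deterministic process can guarantee at all points where it evaluates the function. For all but countably many ellipticity constants $K$, the least possible sum of these bounds is $n^{\theta(K)+o(1)}$, where $\theta(K)<2$ is a regularity exponent of linear difference equations. A multilevel process with nearly linear work per evaluation comes arbitrarily close to this exponent. For $d\ge3$ we have $\theta(K)\to2$ as $K\to\infty$, and for large $K$ no mesh-independent rate of this kind exists in any $p$-norm.

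## 1. INTRODUCTION

Two facts govern the iterative solution of the discrete Poisson equation on a mesh of size $h=1/n$:

$$\text{the Jacobi and Gauss–Seidel processes need on the order of } n^2 \text{ sweeps;}\tag{1.1}$$

$$\text{other processes, such as multigrid, converge at a rate independent of } n.\tag{1.2}$$

Bers (1953) carried the processes of (1.1) over to mildly nonlinear difference equations. Rheinboldt (1970) then proved their global convergence for every system $Fu=z$ in which $F$ is a continuous, surjective M-function. Here an M-function is a mapping that is off-diagonally antitone and inverse isotone. His theory covers the monotone difference schemes for fully nonlinear elliptic equations, including the nonconvex Isaacs equations. It also shows that underrelaxation gains nothing over the plain Gauss–Seidel process. It leaves open how fast such systems can be solved, and in particular whether (1.2) has a nonlinear counterpart.

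Multigrid methods for Bellman and Isaacs equations were given by Hoppe (1986) and Han and Wan (2013). Reisinger and Rotaetxe Arto (2017) found that standard geometric multigrid is not mesh-independent for wide stencils. Policy iteration is analyzed by Bokanowski, Maroso and Zidani (2009). Linear systems of the present type can be solved in almost linear time [Cohen et al. (2017)], while the general algorithm of Soleymani and Farina (2026) for maximum-norm contractions is quasi-polynomial in the number of unknowns.

The closest work concerns the Cordes condition, which in the plane is equivalent to uniform ellipticity. Under it, the differential equation can be solved by an iteration based on the Laplacian [Talenti (1965), Campanato (1994)]. There are also finite element methods that retain this structure [Smears and Süli (2014), Smears (2018), Kawecki and Smears (2021)]. These discretizations are in general not M-functions, and the identity on which they rest does not carry over directly to general monotone stencils.

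This article determines the best rate at which the residual can be guaranteed to decrease. Section 2 defines the class of $K$-elliptic M-functions. The domain is the unit cube in $R^d$, the stencil is arbitrary but fixed, and $N=(n-1)^d$ is the number of unknowns. Section 3 shows that (1.2) holds for the whole class when $d=2$. The residual is then reduced by a factor $\epsilon$ with $O(\log 1/\epsilon)$ evaluations of $F$ and $O(N\log N\log 1/\epsilon)$ further operations. The same holds, in a weaker norm, for an adjoint class of nonlinear network flows.

Section 4 introduces an exponent $\theta(K)<2$ which measures the failure of second-difference estimates for *linear* equations. For any $K'>K$ and $\tau>0$, it gives a multilevel process that needs $O(n^{\theta(K')+\tau})$ evaluations per halving of the maximum norm of the residual. Section 5 shows that this exponent is optimal for all but countably many $K$. It also shows that $\theta(K)\ge 2-C/\log K$ for $d\ge3$ and large $K$, and that the same lower bound on the rate then holds in every $p$-norm. Thus, in terms of residual bounds, (1.2) extends to all $K$-elliptic M-functions, for every $K$, exactly when $d=2$.

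The lower bounds concern deterministic processes with a residual bound at every point where $F$ is evaluated. They allow exact Jacobians and unlimited computation. They do not exclude a faster algorithm that passes through points with very large residuals. We count real arithmetic operations, and make no claim that our constants are of practical size.

## 2. ELLIPTIC M-FUNCTIONS AND THEIR BASIC PROPERTIES

Throughout, $d\ge2$, $m\ge1$ and $K\ge1$ are fixed, $n$ is a sufficiently large power of two, and $h=1/n$. The letters $C,c$ denote positive constants independent of $n$ and $F$.

Let $E$ contain one vector from each pair $\pm e$ of nonzero vectors in $Z^d$ with $|e|_\infty\le m$, including the unit vectors $e^i$. On the lattice $hZ^d$ set

$$\delta_e^2v(x)=\frac{v(x+he)-2v(x)+v(x-he)}{h^2},\qquad \delta_iv(x)=\frac{v(x+he^i)-v(x-he^i)}{2h},$$

and write $\delta_i^2=\delta_{e^i}^2$ and $\Delta_h=\sum_i\delta_i^2$. We denote by $\mathcal P_K(h)$ the set of operators

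$$Av=-\sum_{e\in E}a_e\,\delta_e^2v+\sum_{i=1}^d b_i\,\delta_iv+b_0v\tag{2.1}$$

whose coefficients depend arbitrarily on the node, subject to

$$0\le a_e\le K,\qquad a_{e^i}\ge 1/K,\qquad |b_i|\le K,\qquad 0\le b_0\le K.\tag{2.2}$$

Let $\Omega_h$ be the set of the $N$ interior nodes of the unit cube. Vectors in $R^N$ are functions on $\Omega_h$ with boundary values zero, and $\|v\|_p=(h^d\sum|v(x)|^p)^{1/p}$. We denote by $\mathcal A_K(h)$ the compact, convex set of $N\times N$ matrices (2.1/2) in which $a_e(x)=0$ whenever $x+he$ or $x-he$ lies outside the closed cube.

**DEFINITION 2.1.** The mapping $F:R^N\to R^N$ is *$K$-elliptic* if for any $u,v$ there is an $A\in\mathcal A_K(h)$ with $Fu-Fv=A(u-v)$. It is *adjoint $K$-elliptic* if this holds with $A^T$ in place of $A$.

The rows of $A$ may be chosen independently. Hence every Isaacs scheme

$$(Fu)(x)=\min_\xi\max_\zeta\,(A^{\xi\zeta}u-g^{\xi\zeta})(x),\qquad A^{\xi\zeta}\in\mathcal A_K(h),$$

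is $K$-elliptic. So are Bers's discretizations of $\Delta u=\varphi(x,u,\nabla u)$ when $0\le\varphi_u\le K$ and $|\varphi_{p_i}|\le K$. Nonzero boundary values can be absorbed in $F$.

Adjoint $K$-elliptic mappings arise from networks in which node $x$ sends the flow $h^{-2}\beta_{x,e}(u(x))$ to each of $x\pm he$, where the slopes of $\beta_{x,e}$ obey the restrictions on $a_e(x)$. The two classes are instances of Rheinboldt's response and influence conditions, respectively.

We identify $v\in R^N$ with its extension that is odd and 2-periodic in each variable. Given $A\in\mathcal A_K(h)$, reflect its coefficients, and use $-\Delta_h$ on the hyperplanes $x_i\in Z$. The resulting operator belongs to $\mathcal P_K(h)$ and maps the extension of $v$ to that of $Av$.

For small $h$, the off-diagonal coefficients of (2.1) are nonpositive, and the diagonal ones are at most some $D=Ch^{-2}$. Therefore

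$$\sigma\|v\|_\infty\le\|(A+\sigma)v\|_\infty\qquad(v\text{ periodic},\ \sigma>0).\tag{2.3}$$

The function $\psi(x)=1+\exp(4K^2)-\exp(4K^2x_1)$, restricted to $\Omega_h$, satisfies

$$1\le\psi\le C,\qquad A\psi\ge1\qquad(A\in\mathcal A_K(h)).\tag{2.4}$$

**LEMMA 2.2.** *A $K$-elliptic or adjoint $K$-elliptic mapping is a continuous, surjective M-function.*

*Proof.* By (2.4), every $A\in\mathcal A_K(h)$ is an M-matrix, and hence so is $A^T$. Thus $F$ is off-diagonally antitone and inverse isotone. By compactness of $\mathcal A_K(h)$, it is bi-Lipschitz. Its range is therefore closed, and it is open by invariance of domain. ∎

We use the following discrete forms of the Aleksandrov and Krylov–Safonov estimates.

**THEOREM 2.3** [Kuo and Trudinger (1990), (1996)]. *There are constants $C$ and $\alpha\in(0,1]$, depending only on $d,m,K$, with the following properties.*

(a) *If $A\in\mathcal A_K(h)$, then $\|v\|_\infty\le C\|Av\|_d$.*

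(b) *Let $A\in\mathcal P_K(h)$, and let $Q$ be a cube of half-side $\lambda$, where $Ch\le\lambda\le1$. For nodes $x,y$ in the concentric cube of half the size,*

$$|v(x)-v(y)|\le C\,(|x-y|/\lambda)^\alpha\Big(\max_Q|v|+\lambda^2\max_Q|Av|\Big).$$

Finally, we record the rate of a damped Jacobi iteration.

**LEMMA 2.4.** *Let $F$ be $K$-elliptic, or let it act on periodic functions and satisfy Definition 2.1 with $\mathcal P_K(h)$. For $\sigma>0$, the step*

$$u\mapsto u-(Fu+\sigma u-z)/(D+\sigma)$$

*multiplies $\|Fu+\sigma u-z\|_\infty$ by at most $D/(D+\sigma)$.*

*Proof.* The residual is multiplied by a matrix $(D-A)/(D+\sigma)$. This matrix is nonnegative, with row sums at most $D/(D+\sigma)$. ∎

## 3. MESH-INDEPENDENT CONVERGENCE IN THE PLANE

We begin with a process for an arbitrary convex set of matrices. It combines the separation argument in Clarke's (1976) inverse function theorem with Gilbert's (1966) method for approaching the point of least norm in a convex set. Here $|\cdot|$ is the Euclidean norm.

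Let $\mathcal A$ be a compact, convex set of $N\times N$ matrices, and let $S,T$ be $N\times N$ matrices such that, for some $c_0>0$,

$$c_0|y|\le|SATy|\le C_0|y|\qquad(A\in\mathcal A,\ y\in R^N).\tag{3.1}$$

Given $u$ with $r=S(Fu-z)\ne0$, put $Z=\{(SAT)^Tr\mid A\in\mathcal A\}$, choose any $y\in Z$, and proceed as follows:

$$\begin{aligned}&\text{Find } s\in Z \text{ minimizing }\langle y,s\rangle.\\ &\text{If }\langle y,s\rangle<\tfrac12|y|^2,\text{ replace } y\text{ by } y+\frac{|y|^2}{8C_0^2|r|^2}(s-y)\text{ and repeat.}\\ &\text{Otherwise set } u^+=u-Ty/(2C_0^2).\end{aligned}\tag{3.2}$$

**THEOREM 3.1.** *Suppose that (3.1) holds, and that for any $u,v$ there is an $A\in\mathcal A$ with $Fu-Fv=A(u-v)$. Then (3.2) makes at most $16(C_0/c_0)^4$ replacements, and*

$$|S(Fu^+-z)|^2\le\Big(1-\frac{c_0^2}{4C_0^2}\Big)|r|^2.$$

*Proof.* Transposition preserves singular values, so every $s\in Z$ satisfies $c_0|r|\le|s|\le C_0|r|$. The step length $\omega=|y|^2/(8C_0^2|r|^2)$ is at most $1/8$, and hence $y$ remains in $Z$. A replacement decreases $|y|^2$ by at least

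$$\omega|y|^2-4\omega^2C_0^2|r|^2=\frac{|y|^4}{16C_0^2|r|^2}\ge\frac{c_0^4|r|^2}{16C_0^2}.$$

This gives the first assertion.

At termination, $\langle r,SATy\rangle\ge\frac12|y|^2$ for every $A\in\mathcal A$. The new residual is $r-SATy/(2C_0^2)$ for one such $A$. Its squared norm is therefore at most $|r|^2-|y|^2/(4C_0^2)$. ∎

For the rest of this section let $d=2$. We shall verify (3.1) by proving a discrete form of Bernstein's inequality. The idea is to apply the classical argument with the Hessian determinant on squares containing many nodes, where solutions are close to solutions of differential inequalities.

For a symmetric $2\times2$ matrix $M$, let $|M|_0$ be its larger eigenvalue minus its smaller one. This is a seminorm, and $|M|_0^2=(\operatorname{tr}M)^2-4\det M$. Put $Q_s=[-s,s]^2$ and

$$X_s(w)=\min_{l\text{ affine}}\ \max_{Q_s}|w-l|.$$

Fix a smooth $\chi\ge0$, supported inside $Q_2$ and positive on $Q_1$, whose integer translates sum to one. With subscripts denoting derivatives, integration by parts gives, for $w\in H^2(Q_2)$,

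$$\Phi(w):=-\int\chi\det D^2w=\frac12\int\big(\chi_{22}w_1^2-2\chi_{12}w_1w_2+\chi_{11}w_2^2\big).\tag{3.3}$$

We write $w_\epsilon$ for the mollification of $w$ with a fixed even kernel scaled to radius $\epsilon\le1/2$.

**LEMMA 3.2.** *Let $0\le\gamma<1$, and let $w$ be continuous on $Q_4$ with $|w|\le1$. Suppose that, for every smooth $\varphi$,*

$$\begin{aligned}\Delta\varphi&\le\gamma|D^2\varphi|_0&&\text{at interior local minima of } w-\varphi,\\ \Delta\varphi&\ge-\gamma|D^2\varphi|_0&&\text{at interior local maxima of } w-\varphi.\end{aligned}\tag{3.4}$$

*Then $\Phi(w_\epsilon)\ge c_1X_1(w)^2-C_1\epsilon$, where $c_1,C_1>0$ depend only on $\gamma$.*

*Proof.* (1) We first approximate $w$ by strong solutions. Given $\eta\in(0,1)$, take a smooth $g$ with $|g-w|\le\eta$. For continuous $\mu$ with $|\mu|\le1$, consider

$$\Delta u=\gamma\mu\,|D^2u|_0,\qquad u-g\in H^2(Q_4)\cap H_0^1(Q_4).\tag{3.5}$$

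Expansion in sine series shows that $\int|D^2\varphi|_0^2=\int(\Delta\varphi)^2$ for $\varphi\in H^2\cap H_0^1$. Hence (3.5) is the fixed point equation of a $\gamma$-contraction for the unknown $\Delta(u-g)\in L^2$. Its solution depends continuously on $\mu$ and is bounded in $H^2$ uniformly in $\mu$. The embedding $H^2\subset C(Q_4)$ is compact. Schauder's theorem therefore gives a solution in which $\mu$ equals $(u-w)/\eta$ truncated to $[-1,1]$.

Suppose that $\max(u-w)>\eta$. The set $U=\{u-w>\eta\}$ is open and does not meet the boundary, and on it $\Delta u=\gamma|D^2u|_0$. By convexity of $|\cdot|_0$, sufficiently fine mollifications $u'$ of $u$ satisfy $\Delta u'\ge\gamma|D^2u'|_0$ on any given compact subset of $U$. For such $u'$ and small $t>0$, the function $\varphi=u'+t|x|^2$ satisfies this inequality strictly, and $w-\varphi$ has a local minimum near the set where $u-w$ is maximal. This contradicts (3.4). The other sign is symmetric, so $|u-w|\le\eta$.

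(2) From $|\Delta u|\le\gamma|D^2u|_0$ we obtain $|D^2u|^2\le-C\det D^2u$. Let $\zeta$ be a cutoff supported inside $Q_4$ and equal to one on $Q_3$. Apply (3.3) with $\zeta^4$ in place of $\chi$, and integrate by parts once more. Since $|u|\le2$,

$$\|\zeta^2D^2u\|_{L^2}^2\le C\|\zeta\nabla u\|_{L^2}^2\le C\big(\|\zeta^2D^2u\|_{L^2}+\|\zeta\nabla u\|_{L^2}\big).$$

Thus $\|u\|_{H^2(Q_3)}\le C$, and the last expression in (3.3) gives $|\Phi(u_\epsilon)-\Phi(u)|\le C_1\epsilon$. By the Sobolev–Poincaré inequality,

$$\Phi(u)\ge c\int_{Q_1}|D^2u|^2\ge c_1X_1(u)^2.$$

Hence $\Phi(u_\epsilon)\ge c_1X_1(u)^2-C_1\epsilon$. Now let $\eta\to0$ with $\epsilon$ fixed. ∎

Lattice functions will be extended to the plane by bilinear interpolation.

**LEMMA 3.3.** *There is a $c_1>0$ with the following property. For each $\eta>0$ there exist $\epsilon>0$, a power of two $R\ge2$, and $C_\eta$ such that*

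$$\Phi(v_\epsilon)\ge c_1X_1(v)^2-\eta X_5(v)^2-C_\eta\max_{Q_5}|Av|^2\tag{3.6}$$

*for every function $v$ on $R^{-1}Z^2$ and every $A\in\mathcal P_K(1/R)$ without lower-order terms.*

*Proof.* The matrices $a=\sum a_eee^T$ have eigenvalues in $[1/K,C]$. Hence there is a $\gamma<1$, depending only on $K$ and $m$, for which

$$\big|\operatorname{tr}(aM)-\tfrac12\operatorname{tr}a\operatorname{tr}M\big|\le\tfrac\gamma2\operatorname{tr}a\,|M|_0.\tag{3.7}$$

Take $c_1,C_1$ from Lemma 3.2, and choose $\epsilon$ with $C_1\epsilon\le\eta/2$.

Suppose that (3.6) fails for $R=2^j$ and $C_\eta=j$, with some $v^j$ and $A^j$, for every $j$. Necessarily $X_5(v^j)\neq0$. After subtracting affine functions and scaling, we may assume that $\max_{Q_5}|v^j|=X_5(v^j)=1$. Then $\Phi(v^j_\epsilon)$ is bounded, so $\max_{Q_5}|A^jv^j|\to0$. By Theorem 2.3(b), a subsequence converges uniformly on $Q_4$ to a continuous function $w$.

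To verify (3.4), it suffices to consider strict extrema. If $w-\varphi$ has a strict local minimum, then the functions $v^j-\varphi$ have local minima at nodes $x^j$ converging to it. At these nodes $A^j\varphi\ge A^jv^j\to0$. Taylor's formula and (3.7) give the first line of (3.4), and the second is symmetric.

But the failure of (3.6) yields $\Phi(w_\epsilon)\le c_1X_1(w)^2-\eta$, contrary to Lemma 3.2. ∎

**THEOREM 3.4.** *Let $d=2$. For all $A\in\mathcal A_K(h)$ and $v\in R^N$,*

$$c\|\Delta_hv\|_2\le\|Av\|_2\le C\|\Delta_hv\|_2.$$

*Proof.* The second inequality follows by Fourier expansion of the odd extension.

For the first, let $A_0$ be the second-order part of $A$, extended by reflection. For $\eta$ to be chosen, dilate the lattice to the mesh size $1/R$ of Lemma 3.3. Then $v$ has an integer period. Sum (3.6) over all integer translates in one period. The left sides add up to $-\int\det D^2v_\epsilon$, which vanishes by periodicity.

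Neighboring translates of $Q_1$ overlap in at least a unit square. On $Q_5$, their best affine approximations therefore differ by at most a constant times the sum of the two errors. It follows that $\sum X_5^2\le C_2\sum X_1^2$, with an absolute constant $C_2$. Choosing $\eta=c_1/(2C_2)$, we obtain

$$\sum X_1^2\le C\sum_x|A_0v(x)|^2.$$

At each node, the discrete Laplacian is bounded by $CR^2$ times $X_1$ for the nearest translate. Since $R$ is now fixed, undoing the dilation gives $\|\Delta_hv\|_2\le C\|A_0v\|_2$.

Finally, $\|\delta_iv\|_2^2\le\|v\|_2\|\Delta_hv\|_2$, and $\|v\|_2\le C\|Av\|_2$ by Theorem 2.3(a). Thus the lower-order terms can be absorbed. ∎

**THEOREM 3.5.** *Let $d=2$. There is a $\varrho<1$, depending only on $m$ and $K$, such that the following holds for all $z$ and $u^0$.*

(a) *If $F$ is $K$-elliptic, the process (3.2) with $\mathcal A=\mathcal A_K(h)$, $S=I$ and $T=\Delta_h^{-1}$ satisfies*

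$$\|Fu^{j+1}-z\|_2\le\varrho\,\|Fu^j-z\|_2.$$

*Moreover, $\|u^j-F^{-1}z\|_\infty\le C\|Fu^j-z\|_2$.*

(b) *If $F$ is adjoint $K$-elliptic, the process with the transposed matrices, $S=\Delta_h^{-1}$ and $T=I$ reduces $\|\Delta_h^{-1}(Fu^j-z)\|_2$ by the factor $\varrho$ in each step. This quantity is equivalent to $\|u^j-F^{-1}z\|_2$, uniformly in $h$.*

*Each step requires one evaluation of $F$ and $O(N\log N)$ further operations.*

*Proof.* Theorem 3.4 is (3.1) for the matrices $A\Delta_h^{-1}$, and hence also for their transposes. Theorems 3.1 and 2.3(a) give the estimates.

Each minimization in (3.2) is that of a linear function of the coefficients of $A$, which range over independent intervals. It therefore takes $O(N)$ operations and a bounded number of applications of $\Delta_h^{-1}$. These are carried out by the fast Fourier transform. ∎

## 4. A MULTILEVEL PROCESS IN ANY DIMENSION

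**DEFINITION 4.1.** For $1\le p\le\infty$, let $\kappa_p(K,n)$ be the least constant such that

$$\|\delta_i^2v\|_p\le\kappa_p(K,n)\,\|Av\|_p\qquad(A\in\mathcal A_K(1/n),\ v\in R^N,\ i=1,\dots,d).$$

The *regularity exponent* is

$$\theta(K)=\liminf_{n\to\infty}\frac{\log\kappa_\infty(K,n)}{\log n},$$

where $n$ runs through the powers of two.

The choice $A=-\Delta_h$ shows that $\kappa_p\ge1/d$. Theorem 2.3, applied to the odd extension, bounds the difference of neighboring values of $v$ by $Ch^\alpha\|Av\|_\infty$. Hence $\theta$ is nondecreasing, and

$$0\le\theta(K)\le2-\alpha<2.\tag{4.1}$$

In this section $\|\cdot\|$ is the maximum norm, and "periodic" means 2-periodic. We first localize the estimate that defines $\kappa_\infty$.

**LEMMA 4.2.** *Let $L$ be a sufficiently large power of two, and let $1/H\ge L$ be a power of two. Suppose that $W$ is periodic on $HZ^d$, that $A\in\mathcal P_K(H)$, and that*

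$$\|W\|\le(LH)^2,\qquad\|AW\|\le1.$$

*Then all differences $\delta_e^2W$ and $\delta_iW$, taken with step $H$, are bounded by $C\kappa_\infty(K,L)\log L$, where $C$ is independent of $L$ and $H$.*

*Proof.* (1) Translate a given node to the center of the unit cube and rescale to mesh size $1/L$. This preserves (2.2) and second differences, and gives $|W|\le1$ and $|AW|\le1$. Let $0\le\chi\le1$ be smooth, equal to one near the center, and supported in $[1/4,3/4]^d$. Put

$$\varphi^-=\max(W-1+\chi,\,-\chi),\qquad\varphi^+=\min(W+1-\chi,\,\chi).$$

Then $\varphi^-\le\varphi^+$. Both functions equal $W$ near the center and vanish where $\chi=0$. Since the off-diagonal coefficients are nonpositive, $A\varphi^-\le C$ and $A\varphi^+\ge-C$.

Brouwer's theorem gives a solution of the obstacle problem

$$w=\operatorname{median}(\varphi^-,\,w-Aw,\,\varphi^+).$$

If $Aw(x)>0$, then $w(x)=\varphi^-(x)$, and $w\ge\varphi^-$ implies $Aw(x)\le A\varphi^-(x)\le C$. Similarly $Aw\ge-C$. As $w$ vanishes near the boundary, Definition 4.1 applies to it. Thus $\|\delta_i^2W\|\le C\kappa_\infty(K,L)$.

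(2) Return to the original scale. Let $T_i$ be translation by $He^i$, and set

$$D_s=(sH)^{-2}(T_i^s-I)(T_j^s-I)W.$$

Following Marchaud, use the identity $T^{2s}-I=2(T^s-I)+(T^s-I)^2$ and the bound $\|(T_i^s-I)^2W\|\le(sH)^2\|\delta_i^2W\|$. They give

$$\|D_{2s}-D_s\|\le C\max_i\|\delta_i^2W\|.$$

Since $\|D_L\|\le4$, it follows that $\|D_1\|\le C\kappa_\infty(K,L)\log L$. Every $\delta_e^2W$ is a bounded linear combination of translates of these differences. The bound for $\delta_iW$ follows by periodicity. ∎

Now fix $K'>K$ and $\tau>0$, and put $t=\theta(K')+\tau/2$. There are arbitrarily large powers of two $L$ with $\kappa_\infty(K',L)\le L^t$. For such $L$, let $P$ be the least power of two that is at least $(\log L)^2$, and set $k=L/P$.

By Theorem 2.3(b), we may fix $c_2>0$ such that, for periodic $g$, $A\in\mathcal P_K(h)$ and $Ch\le\lambda\le1$,

$$|g(x)-g(y)|\le\tfrac1{16}\big(\|g\|+\lambda^2\|Ag\|\big)\qquad\text{if }|x-y|\le c_2\lambda.\tag{4.2}$$

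The next lemma provides the coarse-grid correction. The coarse equation does not approximate $F$. It uses only the signs of the residual, and guards against all admissible linearizations at once.

**LEMMA 4.3.** *For sufficiently large $L$ as above, there is an integer $B\le CL^t\log L$, with $C$ independent of $L$, that has the following property. Let $H=sh\le1/L$, where $s$ is a power of two, and let $\sigma=(LH)^{-2}$. From $r\in R^N$ one can compute a $V\in R^N$ such that, for every $A\in\mathcal A_K(h)$ and $x\in\Omega_h$,*

(a) $|(A+\sigma)V(x)|\le B$;

(b) *$(A+\sigma)V(x)\ge1$ if $r>0$ at all nodes within distance $c_2PH$ of $x$, and $(A+\sigma)V(x)\le-1$ if $r<0$ at all these nodes.*

*The computation takes $O(N\log N)$ operations, with a constant depending on $L$.*

*Proof.* (1) *The coarse equation.* For periodic $W$ on $HZ^d$, define

$$GW(y)=\begin{cases}\min\{AW(y)\mid A\in\mathcal P_{K'}(H)\}&\text{if } r(y)>0,\\ \max\{AW(y)\mid A\in\mathcal P_{K'}(H)\}&\text{if } r(y)<0,\\ -\Delta_HW(y)&\text{if } r(y)=0.\end{cases}$$

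This mapping satisfies the hypothesis of Lemma 2.4 for $K'$ and $H$, and it preserves oddness. Starting from zero, $O(L^2)$ steps of that lemma produce an odd $W$ with

$$\|GW+\sigma W-3\operatorname{sign}r\|\le1.\tag{4.3}$$

We have $GW=A_0W$ for some $A_0\in\mathcal P_{K'}(H)$. By (2.3), $\sigma\|W\|\le4$ and $\|A_0W\|\le8$. Lemma 4.2 therefore gives an integer $B\le CL^t\log L$ with

$$\|AW\|+2\sigma\|W\|\le B/2\qquad(A\in\mathcal P_{K'}(H)).\tag{4.4}$$

(2) *Prolongation.* Let $\mathcal D$ be one of the operators $\delta_e^2$, $\delta_i$, $I$, and indicate its step by a superscript. Define a probability measure $\mu_{\mathcal D}$ on $hZ^d$ as follows:

- for $\delta_e^2$, place the weight $(s-|j|)/s^2$ at $jhe$ for $|j|<s$;
- for $\delta_i$, place the weight $1/s$ at $jhe^i$ for $j=1-s,3-s,\dots,s-1$;
- for $I$, take the unit mass at the origin.

In each case, telescoping gives

$$\mathcal D^h(\mu_{\mathcal D}*g)=\mathcal D^Hg.\tag{4.5}$$

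Let $\mu$ be the convolution of all these measures. It is supported within distance $CH$ of the origin.

Let $\rho$ be the probability measure on $hZ^d$ proportional to $\exp(-|x|_1/(qH))$. We choose $q$, independently of $L$, so large that a translation of length at most $CH$ changes $\rho$ by at most the factor $\nu=\min(K'/K,9/8)$. Let $\hat W$ equal $s^dW$ on $HZ^d$ and zero at the other nodes, and put

$$V=\rho*\mu*\hat W.$$

The kernel is invariant under coordinate reflections, so $V$ is odd. It is computed by the fast Fourier transform.

(3) *The estimates.* Fix $x\in\Omega_h$, and put $w_y=s^d\rho(x-y)$ for $y\in HZ^d$. By (4.5), $\mathcal D^hV(x)$ is a sum of the values $\mathcal D^HW(y)$, with weights between $w_y/\nu$ and $\nu w_y$. Absorbing these factors in the coefficients of $A$ at $x$, we obtain

$$(A+\sigma)V(x)=\sum_y w_y\big[A_yW(y)+\gamma_y\sigma W(y)\big],\tag{4.6}$$

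where $A_y\in\mathcal P_{K'}(H)$ and $1/\nu\le\gamma_y\le\nu$.

The sum of the $w_y$ lies in $[8/9,9/8]$, and by (4.4) each bracket is at most $B/2$ in absolute value. This proves (a).

If $r(y)>0$, then (4.3) and $\sigma\|W\|\le4$ show that the bracket is at least $2-4(\nu-1)\ge3/2$. The nodes farther than $c_2PH$ from $x$ have total weight $\omega\le C\exp(-cP)$. Under the first hypothesis of (b), the sum (4.6) is therefore at least

$$\tfrac32\big(\tfrac89-\omega\big)-\tfrac12B\omega.$$

This is at least one for large $L$, because $P\ge(\log L)^2$. The other sign is symmetric. ∎

To apply the lemma, we need residuals whose sign varies slowly. They are obtained by solving an equation with a larger diagonal shift, as in proximal point methods.

**THEOREM 4.4.** *Let $K'>K$ and $\tau>0$. There is a deterministic process with the following property. For every $K$-elliptic $F$ and all $z,u^0$, the successive points $u^0,u^1,\dots$ at which it evaluates $F$ satisfy*

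$$\|Fu^l-z\|_\infty\le Cn^\tau\exp\big(-c\,l\,n^{-\theta(K')-\tau}\big)\,\|Fu^0-z\|_\infty.\tag{4.7}$$

*It performs $O(N\log N)$ operations between consecutive evaluations. The constants depend only on $d,m,K,K',\tau$.*

*Proof.* Fix a sufficiently large admissible $L$. Put $\sigma_j=k^{2j}$, and let $J$ be the least index with $k^JL>n$. Then $k^J\le n$. We construct procedures $\Pi_J,\dots,\Pi_0$ such that $\Pi_j$ halves $\|Fu+\sigma_ju-z\|$, for any right side $z$ and starting point $u$.

(1) *The last level.* Since $D/\sigma_J\le CL^2$, we may take for $\Pi_J$ a bounded number of steps of Lemma 2.4.

(2) *The recursive step.* For $j<J$ write

$$\sigma=\sigma_j,\qquad\sigma'=\sigma_{j+1},\qquad H=k^{-j}/L,\qquad\eta=1/(16B).$$

Then $H\ge h$, $\sigma=(LH)^{-2}$ and $\sigma'=(PH)^{-2}$. Let $r=Fu+\sigma u-z$ and $R=\|r\|$. Starting from $w=u$, apply $\Pi_{j+1}$ exactly $\lceil\log_2(1/\eta)\rceil$ times to

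$$Fw+\sigma'w=z+(\sigma'-\sigma)u.\tag{4.8}$$

The initial residual of (4.8) is $r$. If $\zeta$ is its residual at any point $w$, then $(A+\sigma')(u-w)=r-\zeta$ for some $A\in\mathcal A_K(h)$. With $g=(\sigma'-\sigma)(u-w)$, inequality (2.3) gives

$$Fw+\sigma w-z=\zeta+g,\qquad\|g\|\le R+\|\zeta\|,\qquad\|Ag\|\le2\sigma'(R+\|\zeta\|).\tag{4.9}$$

At the final $w$ we have $\|\zeta\|\le\eta R$, so $r'=\zeta+g$ satisfies $\|r'\|\le(1+2\eta)R$. By (4.2) with $\lambda=PH$, the function $g$ changes by at most $R/4$ over distances up to $c_2PH$. Hence, wherever $|r'(x)|\ge R/2$, the residual $r'$ has one strict sign within that distance of $x$.

Compute $V$ from $r'$ by Lemma 4.3, and replace $u$ by $w-RV/(4B)$. For some $A\in\mathcal A_K(h)$, the new residual is

$$r''=r'-\frac R{4B}(A+\sigma)V.$$

Where $|r'|<R/2$, we have $|r''|\le3R/4$. Where $r'\ge R/2$, we have

$$R/4\le r''\le(1+2\eta)R-\frac R{4B}=\Big(1-\frac1{8B}\Big)R,$$

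and the remaining case is symmetric. Thus $8B$ repetitions of this step halve the residual. They constitute $\Pi_j$.

(3) *Cost and intermediate residuals.* Let $\Lambda_j\ge1$ bound the number of evaluations in $\Pi_j$. For large $L$ we may take

$$\Lambda_j=8B\big(\lceil\log_2(16B)\rceil\Lambda_{j+1}+2\big)\le k^{t+\tau/2}\Lambda_{j+1}.$$

Hence $\Lambda_0\le Cn^{\theta(K')+\tau}$. Between consecutive evaluations there is at most one coarse correction, together with $O((J+1)N)$ other operations.

Suppose that, at every evaluation within $\Pi_{j+1}$, its residual is at most $Y_{j+1}$ times the initial one. By (4.9), the same holds for $\Pi_j$ with $Y_j=2Y_{j+1}+1$. Since $Y_J=1$, we obtain $Y_0\le2^{J+1}\le2n^\tau$, provided that $k^\tau\ge2$.

(4) *Removal of the shift.* Given $u$ with $r=Fu-z$, apply $\Pi_0$ a fixed number of times to $Fw+w=z+u$, starting from $u$. If $\zeta$ is the remaining residual, then

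$$Fw-z=\zeta+(A+1)^{-1}(r-\zeta)$$

for some $A\in\mathcal A_K(h)$. Put $|r|_\psi=\|r/\psi\|$ and $\beta=1/\max\psi$. By (2.4), $(A+1)\psi\ge(1+\beta)\psi$, and therefore

$$|Fw-z|_\psi\le(1+\beta)^{-1}|r|_\psi+2|\zeta|_\psi.$$

A bounded number of applications of $\Pi_0$ makes the right side at most $(1-\beta/4)|r|_\psi$. Replace $u$ by $w$ and repeat.

Each such cycle uses at most $Cn^{\theta(K')+\tau}$ evaluations. By part (3) and the argument for (4.9), all residuals of $Fu=z$ within a cycle are at most $Cn^\tau$ times the first. Since $|\cdot|_\psi$ is uniformly equivalent to $\|\cdot\|$, this proves (4.7). ∎

## 5. LOWER BOUNDS AND THE OPTIMAL RATE

**DEFINITION 5.1.** A *process* is a deterministic rule that starts at $u^0=0$ and computes $u^j$ from $z$ and the values $Fu^l$, $F'(u^l)$ for $l<j$. It has the *residual bounds* $(\epsilon_j)$ in the $p$-norm if

$$\|Fu^j-z\|_p\le\epsilon_j\|Fu^0-z\|_p,\qquad j=0,1,\dots,$$

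for every $z$ and every continuously differentiable $K$-elliptic $F$. We denote by $\Gamma_p(K,n)$ the infimum of $\sum_j\epsilon_j$ over all processes and their residual bounds.

An estimate $\epsilon_j=M\varrho^j$ has the sum $M/(1-\varrho)$. Thus $\Gamma_p$ accounts for both the convergence factor and the constant in front of it.

The following proof uses a resisting oracle in the manner of Nemirovski and Yudin (1983).

**THEOREM 5.2.** *If $1\le K''<K$ and $1\le p\le\infty$, then*

$$\Gamma_p(K,n)\ge\tfrac12\big(1/K''-1/K\big)\,\kappa_p(K'',n).$$

*Proof.* Put $\gamma=1/K''-1/K$. Choose $A\in\mathcal A_{K''}(h)$, $v$ and $i$ with $\|Av\|_p=1$ and $\|\delta_i^2v\|_p=\kappa_p(K'',n)$. Run a process with summable residual bounds on $F=A$ and $z=Av$. Its iterates converge to $v$. Set

$$s_j(x)=\delta_i^2u^j(x),\qquad d_j(x)=\min_{l<j}|s_j(x)-s_l(x)|.$$

Fix $j\ge1$. For each node $x$, choose a $C^1$ function $g_x$ such that

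- $|g_x'|\le\gamma$;
- $g_x$ and $g_x'$ vanish at $s_0(x),\dots,s_{j-1}(x)$;
- $g_x(s_j(x))=\pm\gamma d_j(x)/2$, with the sign of $(Au^j-z)(x)$ if this is nonzero.

A multiple of one arch of $\cos^2$, centered at $s_j(x)$ and of half-width $d_j(x)$, has these properties. If $d_j(x)=0$, take $g_x=0$.

The mapping

$$(\tilde Fu)(x)=(Au)(x)+g_x(\delta_i^2u(x))$$

is $K$-elliptic, since it changes only $a_{e^i}$, and by at most $\gamma$. It has the same values and derivatives as $A$ at $u^0,\dots,u^{j-1}$. The process therefore produces the same $u^j$ for $\tilde F$, and

$$\epsilon_j\ge\|\tilde Fu^j-z\|_p\ge\tfrac\gamma2\|d_j\|_p.$$

Since $s_0=0$, induction gives $|s_j|\le d_1+\dots+d_j$ at every node. Letting $j\to\infty$, we find

$$\kappa_p(K'',n)\le\sum_j\|d_j\|_p\le\frac2\gamma\sum_j\epsilon_j.\qquad∎$$

It remains to show that $\kappa_p$ can be large. Safonov (1987) showed that the Hölder exponent can be arbitrarily small in three dimensions. We need large second differences on a large set of nodes, and use a nested construction in the spirit of the laminates of Conti, Faraco and Maggi (2005).

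**THEOREM 5.3.** *Let $d\ge3$. There are absolute constants $K_0,C_3$ such that, for $K\ge K_0$ and $1\le p\le\infty$,*

$$\kappa_p(K,n)\ge c\,n^{2-C_3/\log K},$$

*where $c>0$ depends only on $K$ and $d$.*

*Proof.* First let $d=3$. In this proof $C$ denotes absolute constants. Fix a smooth function $0\le\varphi\le1$, supported in $[1/4,3/4]$, with $\varphi\ge1/2$ and $\varphi''\le-1$ on $[7/16,5/8]$. Let $\epsilon>0$ be a small absolute constant and $G\ge16$ a large power of two. For $j\ge-2$ put

$$w_j=G^{-j-2},\qquad M_j=\epsilon^j/w_j^2,\qquad\mu=M_{j+1}/M_j=\epsilon G^2,$$

and let $i(j)\in\{1,2,3\}$ be congruent to $j$ modulo 3.

(1) *The construction.* A *box of order $j$* is a half-open box with sides $w_j$, $w_{j-1}/16$, $w_{j-2}/256$ in the directions $i(j)$, $i(j-1)$, $i(j-2)$. Its *core* is the part with relative coordinates in $[1/2,9/16)^3$. Slicing the core in the direction $i(j-2)=i(j+1)$ divides it into boxes of order $j+1$.

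Start with one box of order zero with a corner at the origin, and continue to the last order $J$ for which $w_J\ge16h$. All corners of boxes and cores are nodes. To each box of order $j$ attach the term

$$(-\epsilon)^j\varphi(\xi_1)\varphi(\xi_2)\varphi(\xi_3),$$

where the $\xi_i$ are its relative coordinates. Let $v$ be the sum of these terms.

The axial second differences of a term vanish outside its box. For a term of order $j$, those in the directions $i(j)$, $i(j-1)$, $i(j-2)$ are bounded respectively by

$$CM_j,\qquad C\epsilon M_{j-1},\qquad C\epsilon^2M_{j-2}.\tag{5.1}$$

On the core, the first has the sign $(-1)^{j+1}$ and absolute value at least $M_j/4$.

(2) *The operator.* Consider a node whose box of highest order has order $j\ge2$. It lies in cores of orders $j-1$ and $j-2$. Let $l$ be either of these two orders. By (5.1), the terms of order other than $l$ contribute at most $C(\epsilon+1/\mu)M_l$ to $\delta_{i(l)}^2v$.

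Choose first $\epsilon$ small and then $G$ large. Then $\delta_{i(j-1)}^2v$ and $\delta_{i(j-2)}^2v$ have opposite signs and absolute values at least $M_{j-2}/8$. All three axial second differences are bounded by $CM_j$. Starting from $a_1=a_2=a_3=1$ and increasing one coefficient, we can therefore arrange that

$$\sum_i a_i\delta_i^2v=0,\qquad1\le a_i\le C\mu^2.$$

At all other nodes take $a_i=1$. There the second differences are bounded by $CM_1$. If $K\ge CG^4$, we have obtained an $A\in\mathcal A_K(h)$ with $\|Av\|_\infty\le CM_1$.

(3) *The lower bound.* On the cores of order $J$, we have $|\delta_{i(J)}^2v|\ge M_J/8$. Their total volume is $16^{-3(J+1)}$ times that of the initial box. Consequently

$$\kappa_p(K,n)\ge\frac{\|\delta_{i(J)}^2v\|_1}{\|Av\|_\infty}\ge c(G)\,(16^{-3}\epsilon)^JG^{2J}\ge c(G)\,n^{2-C/\log G}.$$

Take for $G$ the largest power of two with $CG^4\le K$.

For $d>3$, multiply $v$ by $\prod_{i>3}\varphi(x_i)$ and use the coefficient one in the new directions. Since $|v|\le2$, this adds only a bounded term to $Av$. ∎

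We can now collect the results.

**THEOREM 5.4.** *Let $n$ run through the sufficiently large powers of two.*

(a) *If $d=2$, then $\Gamma_2(K,n)$ is bounded independently of $n$, for every $K$.*

(b) *If $d\ge2$ and $\theta$ is continuous at $K>1$, then*

$$\Gamma_\infty(K,n)=n^{\theta(K)+o(1)},\qquad\theta(K)<2.$$

*This applies to all but countably many $K$. For every $\tau>0$, a sum of residual bounds $O(n^{\theta(K)+\tau})$ is then achieved without derivatives and with $O(N\log N)$ operations per evaluation.*

(c) *If $d\ge3$ and $K$ is sufficiently large, then, with an absolute constant $C$,*

$$\Gamma_p(K,n)\ge c\,n^{2-C/\log K}\qquad(1\le p\le\infty).$$

*Moreover, $\theta(K)\to2$ as $K\to\infty$.*

*Proof.* Part (a) follows from Theorem 3.5.

For (b), summing (4.7) gives $\Gamma_\infty(K,n)\le Cn^{\theta(K')+2\tau}$ for every $K'>K$ and $\tau>0$. Theorem 5.2 and Definition 4.1 give $\Gamma_\infty(K,n)\ge c\,n^{\theta(K'')-\tau}$ for every $1\le K''<K$ and all large $n$. Let $K'$ and $K''$ tend to $K$. Being monotone, $\theta$ has at most countably many discontinuities.

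Part (c) follows from (4.1) and Theorems 5.2 and 5.3, with $K''=K/2$. ∎
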